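# "Treasure Hunt" in Changing Planar Domains Has No Linear Performance Guarantee, Even in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an agent has to find a goal, or to visit every vertex, in a graph whose edges can close while it walks. Closures are permanent, never disconnect the graph, and come in $r$ batches, called changes. In a static graph, both tasks take time linear in the number of edges, and Smirnov, Koenig, and Veloso showed how to keep this guarantee while following a heuristic. We ask whether it survives occasional changes.

It does not, even if the domain is planar and the changes are drawn at random without regard to the agent. In sufficiently large grid mazes with $n$ vertices, every randomized algorithm needs $\Omega(rn)$ expected steps to visit all vertices, even if it has the map and hears of each change at once. Starting from scratch after every change is therefore optimal up to a constant factor. For deterministic algorithms the same holds for finding a goal, and the worst-case cost of both tasks on planar graphs is $\Theta(n\log n)$. Randomized algorithms need $\Omega(n\log r)$ expected steps to find one goal in sufficiently large unknown planar graphs, which gives $\Omega(n\log\log n)$ in terms of $n$ alone.

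We also determine which minor-closed classes of graphs make changes this expensive. If the agent knows the initial map and $r$, the cost per edge of visiting all vertices is $\Theta(r)$ if the class contains all planar graphs, and $O(\log r)$ otherwise.

## 1 Introduction

This paper asks (1) how much it costs to learn a graph that changes while it is being learned, and (2) whether a single goal can be found in such a graph in linear time. Both questions concern the following situation:

> An agent walks on a connected graph. Now and then some edges close for good, possibly edges that the agent has used and planned to use again. The graph stays connected. Can the agent still finish in time proportional to the size of the graph?

For example: (A) a robot searches a building in which doors get locked; (B) a software agent searches a network in which links go down.

Smirnov, Koenig, and Veloso [11] compare two kinds of algorithms. Exploration algorithms have linear performance guarantees. Agent-Centered A\* (AC-A\*) has none, but it uses heuristics and copes with occasional changes of the domain. Their framework VECA combines heuristics with a linear guarantee. It relies on being able to retrace its steps, so changes are the advantage of AC-A\* that it leaves out.

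One might hope that a better framework would tolerate changes under mild conditions: in planar domains like the mazes of [11], in expectation, or when the changes are not aimed at the agent. We show that a linear guarantee is impossible even under all three conditions together.

## 2 Problem Descriptions

Throughout, $G$ is a connected simple undirected graph with $n$ vertices and $m$ edges of length one. Its weight in the sense of [11] is $2m$. A *maze* is a subgraph of the square grid. Logarithms are binary.

In each step the agent traverses an open edge or waits. Both cost one. A *change* takes place between steps and closes a set of edges forever. A *schedule* lists the changes and their times. The open edges must always form a connected spanning subgraph. Hence an agent that knew the schedule could tour a surviving spanning tree in $2(n-1)$ steps.

The agent sees the name of its vertex and which incident edges are open. Traversing an edge reveals its other end and the way back. The graph is *unknown* if the agent learns nothing else. The agent *has the map* if it also knows $G$ at the outset. It *hears announcements* if, in addition, it is told each change when it happens.

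> **The Learning Problem:** Visit every vertex of $G$.
>
> **The "Treasure Hunt" Problem:** Reach a goal vertex, which the agent recognizes only on arrival.

The schedule and the goal are fixed before the run and do not depend on the agent's coin tosses. We take all heuristic values to be zero, a case that any guarantee like that of VECA has to cover. Our lower bounds thus carry over to the model of [11], which allows arbitrary lengths and heuristics and may hide the way back.

## 3 Previous Approaches

### 3.1 Uninformed Exploration Approaches

Static graphs can be explored with two traversals per edge by depth-first search, and Eulerian directed graphs by building a Eulerian tour [1]. Pritchard [8] considered the simplest adaptation to closing edges:

> **Restarting Search:** Run depth-first search on the open edges. If the edge needed for backtracking has closed, forget everything and start again from the current vertex.

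**Theorem 1** *Restarting Search visits all vertices of an unknown graph within $2(r+1)m$ steps if there are $r$ changes.*

**Proof:** A run takes at most $2m$ steps. It is cut short only if a change occurs during it. A run that completes has traversed every edge that is still open and touches a visited vertex, so it has visited all vertices. ■

### 3.2 Heuristic-Driven Algorithms

Uninformed AC-A\* moves to the nearest unexplored edge. It is superlinear already in static graphs [6]. The related algorithm D\* [12] reaches a known goal among unknown static blockages in $O(n\log^2 n)$ steps, and in $O(n\log n)$ steps on planar graphs [7].

Pritchard [8] studied nearest neighbor traversal under edge deletions and proved an $\Omega(n^2)$ lower bound for all strategies. Sudo et al. [13] study graphs whose edges may disappear and reappear while a spanning tree persists. For agents that see the names of their neighbors, they prove that the nearest neighbor rule takes $O(n\log^2 n)$ steps on sparse graphs, and that every deterministic algorithm needs $\Omega(m)$ steps. Neither of these two lower bounds is superlinear in $m$.

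Erlebach, Hoffmann, and Kammer [2] prove an $\Omega(n\log n)$ bound for planar temporal graphs. There, edges come and go, no spanning tree persists, and even an agent that knows the future is slow.

### 3.3 Our Results

We obtain the following worst-case bounds on the expected number of steps.

| | Learning | "Treasure hunt" |
|---|---|---|
| $r$ changes, deterministic | $\Theta(rm)$ | $\Theta(rm)$ |
| $r$ changes, randomized | $\Theta(rm)$ | $\Omega(m\log r)$, $O(rm)$ |
| planar, deterministic | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| planar, randomized | $\Omega(n\log n/\log\log n)$, $O(n\log n)$ | $\Omega(n\log\log n)$, $O(n\log n)$ |

The upper bounds hold in unknown graphs. The lower bounds in the first row use graphs of size $2^{O(r)}$, and those in the second row graphs of size $2^{O(r\log r)}$. The last two rows allow any number of changes.

The two lower bounds for randomized "treasure hunt" use unknown planar graphs of maximum degree four. All other lower bounds hold in mazes, even with the map and announcements. Section 7 proves the dichotomy for minor-closed classes.

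## 4 The Folding Maze

All our lower bounds use one domain. It consists of many long corridors attached to a common hall. A change welds the corridors together in pairs, so that finished corridors get mixed with unfinished ones, as in the stretching and folding of the baker's map. We first describe the maze by its properties and build it in Section 5.

**Lemma 1** *Let $K\ge2$ be a power of two. There is a maze $F_K$ with $6K^2$ vertices, among them $K$ marks and one entrance, that has the following properties.*

1. *The marks and the entrance have degree two and are at distance at least $K$ from each other.*
2. *The open edges form a connected hall that contains the entrance, $k$ strands numbered $0,\dots,k-1$, and dead ends. A strand is a path that has both ends in the hall and is otherwise disjoint from the hall and the other strands. A dead end is a tree that hangs from one inner vertex of a strand. Each strand has $K/k$ marks among its inner vertices. Initially $k=K$.*
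3. *If $k\ge2$ and $a$ is odd with $0<a<k$, one can close edges so that, for every $t$, strands $t$ and $(a-t)\bmod k$ become disjoint subpaths of one new strand. This fold leaves $k/2$ strands and preserves Property 2.*

A fold is *random* if $a$ is chosen uniformly. One change may consist of several folds.

Call a strand *done* if all its marks have been visited. To see what a fold does, suppose that half of the strands are done. After a random fold, at most a quarter of the new strands are done on average. The agent has forgotten nothing, but it now has to walk through old territory to get to new territory.

**Lemma 2** *Consider a random fold.*

1. *If the fraction of done strands is $y$ before the fold and $y'$ after it, then $y'\le y$ and $\mathbb E[y']\le y^2$.*
2. *Give every strand a number, and give each new strand the average of the numbers of its two halves. Then the mean stays the same, and the expected variance is at most half of the old variance.*

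**Proof:** Every even-numbered strand is paired with a uniformly random odd-numbered strand.

A done new strand uses two done old strands, so $y'\le y$. If $y_0$ and $y_1$ are the done fractions among the even and the odd strands, then $\mathbb E[y']=y_0y_1\le y^2$.

For the second claim, shift the numbers $x_t$ so that their mean is zero. The new variance is half of the old one plus half of the average of $x_tx_{t'}$ over all pairs. The expectation of this average is the product of the even mean and the odd mean. These two means sum to zero, so their product is at most zero. ■

From now on, $K\ge 32$ and $\Delta=K^2/32$. We divide time into *periods* of $\Delta$ steps and make one change at the beginning of each period. The agent starts at the entrance.

**Lemma 3** *In one period the agent visits at most $K/16$ marks. On each strand, the marks that it visits form an initial segment and a final segment, either of which may be empty. At most one strand has one further interval of visited marks.*

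**Proof:** Marks are at least $K$ steps apart, and $\Delta/K+1\le K/16$. The inner vertices of a strand, with whatever hangs from them, can be entered only through the two ends of the strand. A stay that begins at an end visits an initial or a final segment of the marks. Only the first stay of the period can begin elsewhere, and it visits an interval. ■

**Theorem 2** *Let $r\ge1$ and $n=6K^2$. The following holds in $F_K$, even if the agent has the map and hears announcements.*

1. *If $K\ge2^{5r+3}$, then for every deterministic algorithm there are a schedule with $r$ changes and a vertex that is still unvisited after $rn/192$ steps.*
2. *Let $0<\varepsilon<1$, $\Lambda=\lceil\log(16r/\varepsilon)\rceil$, and $K\ge2^{(\Lambda+2)r+3}$. Let each of $r$ changes consist of $\Lambda+2$ independent random folds. Then every randomized algorithm leaves a vertex unvisited after $rn/192$ steps with probability at least $1-\varepsilon$.*

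**Proof:** We have $r\Delta=rn/192$. We maintain that at most half of the strands are done at the end of each period.

Each change consists of $\Lambda+2$ folds, where $\Lambda=3$ in part 1. Call the strands that exist after the first $\Lambda$ of these folds *blocks*. After the whole change there are $k\ge8$ strands. Each consists of four blocks with $K/(4k)$ marks apiece. Call the change *good* if at most a $1/32$ fraction of the blocks is done when it takes place.

We claim that a good change maintains the invariant. At most $4k/32=k/8$ strands contain a done block. Any other strand can become done only if the agent visits a mark in its second block during the period. By Lemma 3, on all strands but one, the agent must then visit the whole first block or the whole last block. It visits at most $K/16$ marks, so there are at most $1+k/4$ such strands. In total, at most $k/8+1+k/4\le k/2$ strands are done, as claimed.

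For part 1, simulate the algorithm and choose each of the first three folds so that $y'\le y^2$. This is possible by Lemma 2. The done fraction falls from at most $1/2$ to at most $1/256$, so every change is good.

For part 2, the folds of a change are independent of everything that happened before. As long as $y\le1/2$, Lemma 2 gives $\mathbb E[y']\le y/2$. The expected fraction of done blocks is therefore at most $2^{-\Lambda-1}$. By Markov's inequality, the change fails to be good with probability at most $16\cdot2^{-\Lambda}\le\varepsilon/r$. A union bound over the $r$ changes completes the proof. ■

In part 1 we can put the goal on the unvisited vertex, since this does not affect the run up to that time. In part 2, with $\varepsilon=1/2$, averaging gives one fixed schedule on which the expected cost is $\Omega(rn)$. Choosing $r$ as large as $K$ permits yields the bounds in terms of $n$.

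**Corollary 1** *In mazes with $r$ changes, deterministic algorithms need $\Omega(rm)$ steps for both problems, and randomized algorithms need $\Omega(rm)$ expected steps for learning. Thus Restarting Search is optimal up to a constant factor in these cases. Without a limit on the number of changes, the bounds are $\Omega(n\log n)$ and $\Omega(n\log n/\log\log n)$, respectively.*

## 5 Implementation

We now prove Lemma 1. The difficulty is that the corridors must not cross, and that each fold must leave the maze ready for the next one.

**The maze.** The initial hall is the full grid on columns $1,\dots,2K$ and rows $0,\dots,K$. The entrance is its corner $(1,K)$.

For $i=1,\dots,K$, a U-shaped strand runs from $(i,0)$ down to $(i,i-2K)$, right to $(2K+1-i,\,i-2K)$, and up to $(2K+1-i,0)$. Its mark is $(i,i-2K)$. These strands are nested and disjoint, and Property 1 holds. The number of vertices is
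$$2K(K+1)+\sum_{i=1}^K(6K-4i)=6K^2 .$$

**The invariant.** When there are $k$ strands, the hall is the full grid on rows $K-k,\dots,K$. We call row $K-k$ the *floor*. The strands end on the floor, in $2k$ distinct columns $c_1<\dots<c_{2k}$. There is an integer $b$ with $1\le b\le k$ such that $c_i$ and $c_{i'}$ belong to the same strand exactly when
$$i+i'\equiv 2b-1\pmod{2k}.$$
Initially this holds with $b=1$.

The $k$ consecutive columns $c_b,\dots,c_{b+k-1}$ then contain one end of every strand. We give number $t$ to the strand that ends in $c_{b+t}$. Its other end has index $b-1-t$ modulo $2k$.

**The fold.** A fold uses the *zone* that consists of the lowest $k/2$ rows of the hall, see Figure 1.

```
new floor                   o   o   o   o
                            |   |   |   |
            +-----------+   |   |   |   |
            |           |   |   |   |   |
old floor   o   o---o   o   o   o   o   o
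            |   |   |   |   |   |   |   |
            |   |   |   +---+   |   |   |
            |   |   +-----------+   |   |
            |   +-------------------+   |
            +---------------------------+
```
Figure 1: A Fold with $k=4$, $b=1$, and $a=3$ (Dead Ends Not Shown)

The pairs $t<t'$ with $t+t'\equiv a\pmod k$ form two nested families side by side, one with $t+t'=a$ and one with $t+t'=a+k$. The second may be empty. Join $c_{b+t}$ and $c_{b+t'}$ by an arch that rises $(t'-t-1)/2$ rows above the floor. These arches are disjoint and lie in the zone. Extend the other $k$ ends straight up to the new floor. They lie to the left or right of all arches.

The zone is connected. It therefore has a spanning forest in which every tree contains exactly one arch or one vertical extension. Close all edges of the zone outside this forest. Also close all edges between the zone and the new floor, except those of the extensions. The vertices of the zone that are not on a strand now lie in dead ends, so Property 2 holds.

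It remains to check the invariant. The remaining ends have old indices $1,\dots,b-1$ and $b+k,\dots,2k$. Thus each new index is congruent to the old index modulo $k$. The two ends of a new strand have an index sum congruent to
$$(b-1-t)+(b-1-t')\equiv 2(b-1)-a\pmod k .$$
This is the same odd residue for all new strands, as required. ■

## 6 Average-Case Results

Theorem 2 does not stop a randomized agent from finding a goal on a random mark quickly, since the agent only needs to visit a constant fraction of the marks. We now build a domain in which it has to visit almost all marks of the part that it discovers.

We connect many folding mazes into a random tree, with the connections hidden at the marks. A random tree has a very small frontier, so overlooking even a few marks is likely to cut off most of it. Random trees play a similar role in the lower bound of Gu, Li, and Xu [4] for testing connectivity with noisy queries.

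**Theorem 3** *Let $N$ be a large power of two, $r=N\log N$, $K=2^{6r\log N+3}$, and $n=6NK^2$. There is a distribution over planar graphs with $n$ vertices and maximum degree four, goals, and schedules with $r$ changes that has the following property. Every randomized algorithm for unknown graphs finds the goal within $(n\log N)/192$ steps with probability at most $1/2+o(1)$, as $N\to\infty$.*

**Proof:** *The domain.* Choose a uniformly random $K$-ary tree with $N$ nodes, that is, a rooted tree in which each node has $K$ numbered slots for children. Replace each node by a copy of $F_K$, called a *room*. If slot $i$ of a room holds a child, add an edge, called a *door*, from mark $i$ to the entrance of the child. Doors are bridges, so the graph is planar.

The agent starts at the entrance of the root. The goal is the entrance of a uniformly random room. A vertex is named by its coordinates and the sequence of slots that leads to its room. Hence the agent learns whether a mark has a door only by visiting that mark.

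Put $\lambda=2\log N$. Each of the $r$ periods begins with $3\lambda$ independent random folds, the same in all rooms. Doors never close. We may tell the agent the folds when they happen. The $r$ periods last $r\Delta=(n\log N)/192$ steps.

Lemma 3 remains true. Distinct marks are at least $K$ apart in the whole graph, so the bound $K/16$ applies to all rooms together. The statement about segments applies to each room, because child rooms hang from its strands as dead ends do.

Fix the agent's coins and consider its run without a goal. A room is *discovered* if it is the root or its door has been seen. The goal is uniform and does not affect the run before it is reached. It therefore suffices to show that, with probability $1-o(1)$, fewer than $N/2$ rooms are discovered during the $r$ periods.

Number the rooms in order of discovery. Let $U$ be the fraction of the marks of the first $N/2$ rooms that are unvisited at the end. A room that was never discovered counts as wholly unvisited.

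*Step 1: discovering $N/2$ rooms makes $U$ small.* Fix the folds. Record a one or a zero whenever the agent visits a new mark, according to whether the mark has a door. After the run, continue the record by inspecting the remaining marks of discovered rooms by a fixed rule until all rooms are known. This gives a word of length $NK$ with $N-1$ ones.

The next mark is always determined by the earlier letters, so the word determines the tree. The number of trees is $\frac1N\binom{NK}{N-1}$ [3]. Hence any set of words is at most $N$ times as likely as it would be for a uniformly random word with $N-1$ ones.

Let $z=\lceil N^{2/3}\rceil$ and $\mu=N/2-z$. For a uniformly random word, the expected number of ones among the first $K\mu$ letters is at most $\mu$. The Chernoff bound holds for sampling without replacement [5]. It shows that there are at least $\mu+z-1=N/2-1$ such ones with probability at most $\exp(-(z-1)^2/(3\mu))$. This is $o(1/N)$.

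So, with probability $1-o(1)$, the agent must visit more than $K\mu$ marks before it has discovered $N/2$ rooms. All these marks lie in the first $N/2$ rooms. Except with probability $o(1)$, discovering $N/2$ rooms therefore implies
$$U<2z/N=O(N^{-1/3}). \tag{1}$$

*Step 2: $U$ is large.* Fix an index $\rho\le N/2$ and a period, and consider room $\rho$. Let $u$ and $u'$ be the fractions of its marks that are unvisited at the beginning and at the end of the period. Let $eK$ be the number of its marks that the agent visits during the period, new or not.

Call the strands after the first $2\lambda$ folds of this change *blocks*. Let $x_B$ be the fraction of unvisited marks in block $B$ at the beginning of the period. Let $\sigma$ be the average of $|x_B-u|$ over all blocks.

The corresponding fractions of the old strands lie in $[0,1]$ and have variance at most $1/4$. The new folds are independent of them. Lemma 2 and the Cauchy–Schwarz inequality give
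$$\mathbb E[\sigma]\le\sqrt{2^{-2\lambda}/4}=2^{-\lambda}/2 .$$
If the room is undiscovered at the beginning of the period, then $\sigma=0$.

After the whole change, there are $k$ strands with $2^\lambda$ blocks each. Blocks whose marks are all visited during the period contain at most $(ue+\sigma)K$ new marks. By Lemma 3, at most $2k+2\le4k$ blocks are visited only in part. They contain at most $4\cdot2^{-\lambda}K$ marks. Hence
$$u'\ge(1-e)u-\zeta,\qquad\text{where } \zeta=\sigma+4\cdot2^{-\lambda}\text{ and }\mathbb E[\zeta]\le5/N^2 .$$

Let $E_\rho$ and $Z_\rho$ be the sums of $e$ and of $\zeta$ over all periods. Since $e\le1/16$, we have $1-e\ge4^{-e}$. By induction over the periods, the final unvisited fraction of room $\rho$ is at least $4^{-E_\rho}-Z_\rho$.

Lemma 3 gives $\sum_\rho E_\rho\le r/16$. By convexity, the average of $4^{-E_\rho}$ over the $N/2$ indices is at least $4^{-r/(8N)}=N^{-1/4}$. The average of the $Z_\rho$ has expectation at most $5r/N^2=5(\log N)/N$. By Markov's inequality it is at most $N^{-1/2}$ with probability $1-o(1)$. In that case
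$$U\ge N^{-1/4}-N^{-1/2}. \tag{2}$$

For large $N$, (1) and (2) cannot both hold. ■

Here $\log N=\Theta(\log r)=\Theta(\log\log n)$. For other values of $r$, use the largest power of two $N$ with $N\log N\le r$.

**Corollary 2** *Every randomized algorithm for "treasure hunt" in unknown planar graphs has worst-case expected cost $\Omega(n\log r)$ with $r$ changes, on graphs of size $2^{O(r\log r)}$. Without a limit on the number of changes, the bound is $\Omega(n\log\log n)$.*

## 7 Extensions

We now prove the remaining upper bound of Section 3.3, and show that the factor $r$ of Corollary 1 requires large grid minors. Both proofs use the following estimate. Its two parts adapt arguments of Rosenkrantz, Stearns, and Lewis [10] and of Mudgal et al. [7]. Sudo et al. [13] combine such estimates in the same way for general graphs.

**Lemma 4** *Let $H$ be a connected multigraph with $\nu$ vertices and $h$ edges, each of whose simple minors has at most $D$ edges per vertex. Let $T$ be a spanning tree of $H$.*

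1. *Order the vertices as $v_1,\dots,v_\nu$. For $i<\nu$, let $\alpha_i$ be the distance in $T$ from $v_i$ to $\{v_{i+1},\dots,v_\nu\}$. Then $\sum_i\alpha_i=O(\nu\log\nu)$.*
2. *Let $e_1,e_2,\dots$ be distinct edges outside $T$. Let $\beta_i$ be the distance between the ends of $e_i$ in $T\cup\{e_j:j>i\}$. Then $\sum_i\beta_i=O(h+D\nu\log\nu)$.*

**Proof:** Fix an integer $\ell$ with $1\le\ell<\nu$. Choose a maximal set of centers whose pairwise distances in $T$ exceed $2\ell$. Their balls of radius $\ell$ are disjoint, so there are at most $\nu/\ell$ centers. Assign each vertex to the nearest center, breaking ties by a fixed order. The resulting cells are subtrees of diameter at most $4\ell$.

Only the last vertex of a cell can have $\alpha_i>4\ell$. Thus there are at most $\nu/\ell$ such indices.

An edge $e_i$ inside a cell has $\beta_i\le4\ell$. If $e_i$ and a later edge join the same two cells, then $\beta_i\le8\ell+1$. The edges with $\beta_i>8\ell+1$ therefore form a simple graph on the cells. It is a minor of $H$, so it has at most $D\nu/\ell$ edges.

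Summing over $\ell$ gives $\sum_i\alpha_i\le4\nu+4\sum_\ell\nu/\ell$ and $\sum_i\beta_i\le9h+8\sum_\ell D\nu/\ell$. ■

Call a visited vertex *finished* once each of its edges has been traversed or has been seen closed at that vertex. All other vertices are unfinished.

> **Uninformed AC-A\*:** At an unfinished vertex, traverse an open edge that has not been traversed before. Otherwise, take one step along a shortest path to the nearest unfinished vertex, avoiding the edges seen closed.

All vertices on this path except the last are finished, so the agent knows the path.

**Theorem 4** *Uninformed AC-A\* visits all vertices of an unknown planar graph in $O(n\log n)$ steps, for any number of changes. By Corollary 1, no deterministic algorithm does asymptotically better in the worst case.*

**Proof:** Apply Lemma 4 to $G$ with $D=3$ and a spanning tree $T$ that never closes. Order the vertices by the time when they are finished, with any others last. Order the closed edges by the time when they are first seen closed.

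Let $\varphi$ be the distance from the agent to the nearest unfinished vertex in $G$ minus the edges seen closed. It is zero initially. Each of the at most $m$ steps along new edges raises $\varphi$ by at most one. Every other step lowers it by one.

After a step, process the updates one at a time: first the finishing of the vertex just left, then the closures that the agent sees, then the finishing of its current vertex. Finishing $v_i$ with $i<n$ raises $\varphi$ by at most $\alpha_i+1$. Seeing $e_i$ closed raises it by at most $\beta_i$. Since $\varphi\ge0$, the number of steps is at most $2m+n+\sum_i\alpha_i+\sum_i\beta_i=O(n\log n)$. ■

**Theorem 5** *Let $G$ have treewidth $w\ge1$. A deterministic agent that has the map and knows a bound $r\ge1$ on the number of changes can visit all vertices in $O(w^2m\log(2wr))$ steps. It needs no announcements.*

**Proof:** We may assume that $r\le m$. Put $s=\lceil m/r\rceil$. The idea is to cut $G$ into regions so small that restarting inside one region is cheap, and to run the nearest neighbor rule on the regions.

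*Regions.* We use a standard partition of a tree decomposition. Take a rooted binary tree decomposition of width $w$ and add the start vertex to every bag. Assign each edge of $G$ to a node whose bag contains its ends. By duplicating bags, we may assume that no node receives more than one edge.

Working upward, let the *load* of a node be the number of its own edges plus the loads of its unselected children. Select the node if its load is at least $s$ or it is the root. This selects at most $r+1$ nodes. Then select all lowest common ancestors of selected nodes, which at most doubles their number. Each component of unselected nodes now carries fewer than $s$ edges and is adjacent to at most two selected nodes.

Every selected node and every such component defines a *region*, the set of edges assigned to it. There are $O(r)$ regions, each with at most $s$ edges. The *portals* of a region are the vertices in the bag of its selected node, or in the bags of the selected nodes adjacent to its component.

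Two facts follow from the definition of a tree decomposition. A vertex that touches two regions is a portal. A portal that touches a region is a portal of that region. Consequently, every vertex that is not a portal is joined to a portal of its region by edges of that region that never close.

Let $H$ be the multigraph on the portals that has an edge $(p,p',R)$ for each pair of portals of each region $R$. This edge is *intact* while open edges of $R$ connect $p$ and $p'$. By the two facts, the edges that stay intact contain a spanning tree $T$ of $H$.

The multigraph $H$ has $O(wr)$ vertices and $O(w^2r)$ edges. The portal sets of the regions form a tree decomposition of $H$ of width at most $2w+3$. Thus Lemma 4 applies with $D=2w+3$.

*Searches.* To *search* $R$ from a portal $p$ is to run depth-first search on the open edges of $R$. If backtracking is blocked, the search is *interrupted*. The agent then runs Restarting Search inside $R$ until it stands on a portal. Each depth-first run costs at most $2s$ steps, and at most $r$ runs are cut short in total.

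*The algorithm.* A portal is *finished* once a complete search has been made from it in each of its regions. At an unfinished portal, the agent attempts one of the missing searches.

At a finished portal $p$, it takes the first edge $(p,p',R)$ of a shortest path in $H$ to an unfinished portal, avoiding deleted edges. It searches $R$ from $p$ and stops as soon as it reaches $p'$. If the search completes without reaching $p'$, the edge is no longer intact and the agent deletes it.

When all portals are finished, all vertices have been visited.

*The cost.* There are $O(wr)$ complete searches at unfinished portals, $O(w^2r)$ deletions, and at most $r$ interrupted searches. It remains to count the successful moves from $p$ to $p'$.

Let $\varphi$ be the distance to the nearest unfinished portal in $H$ minus the deleted edges. A successful move lowers $\varphi$ by one. Finishing a portal and deleting an edge raise it by at most the corresponding $\alpha_i$ and $\beta_i$.

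An interrupted search from $p$ ends at a portal that was connected to $p$ within $R$ when the search began. That portal is $p$ itself or is joined to $p$ by an undeleted edge. So the interruption raises $\varphi$ by at most one.

By Lemma 4 there are $O(w^2r\log(2wr))$ depth-first runs altogether. Each costs at most $2s\le4m/r$ steps. ■

Robertson and Seymour [9] proved that the graphs that exclude a fixed planar minor have bounded treewidth. Combining this with Theorems 1 and 5 and Corollary 1 gives the dichotomy.

**Corollary 3** *Fix a minor-closed class of graphs, and let the agent have the map and know $r\ge2$. The optimal worst-case ratio of expected learning cost to $m$ is $\Theta(r)$ if the class contains all planar graphs, and $O(\log r)$ otherwise. Both statements hold for deterministic and for randomized algorithms.*

## 8 Conclusion

Linear performance guarantees do not extend to changing domains. For learning a maze, each change can cost a constant fraction of a complete new exploration. Memory, randomization, and announcements do not prevent this in the worst case. Among deterministic algorithms for planar domains, uninformed AC-A\* is asymptotically optimal, although it is not optimal in static ones. Even a single randomly placed goal cannot always be found in linear expected time when the changes are random and independent of the agent.

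Three gaps remain. The overhead of randomized "treasure hunt" is only known to lie between $\log r$ and $r$. Our bounds for randomized learning of planar graphs differ by a factor of $\log\log n$. Finally, Theorem 5 needs the initial map, and we do not know whether it holds for unknown graphs.
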